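# Divided by Confidence: Sharp Limits on Aligning Source-like and Target-specific Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide and Contrast (DaC) splits the target data by softmax confidence. Its error bound contains the $\mathcal H\Delta\mathcal H$-divergence between the confident and unconfident parts of each class. We study how small this term can be. If the hypothesis class allows shifts of the logits, the divergence is at least the sup-distance $\Lambda_1$ between the Laplace transforms of the softmax odds on the two parts, for every feature extractor. At DaC's threshold of 0.95, a mean cross-entropy of 0.01 on the confident part therefore forces a divergence above 0.54.

For the class of shifts, $\Lambda_1$ is attained in the limit of many classes, for all compactly supported laws of the odds that the threshold separates. In the same setting, the optimum for linear heads is within a factor $4/e$ of $\Lambda_1$, and we find the exact optimum for heads with a fixed number $m\ge2$ of prototypes per class.

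The main construction also gives a sharp result on log-sum-exp in $n$ variables. For fixed $k$, random max-affine functions with a budget between $\binom{n+k-1}{k}$ and $o(n^{k+1})$ pieces estimate it with minimax squared error tending to $\pi^2/(6k^2)$. Thus the Gumbel-max trick is asymptotically optimal among those with $o(n^2)$ pieces.

## 1 Introduction

Source-free domain adaptation has no source samples with which to align the target. Zhang et al. [1] propose a substitute in DaC. Samples with confidence at least $\tau$ are called *source-like*, the others are called *target-specific*, and the two groups are aligned class by class. Their main theorem bounds the target error by a pseudo-labeling and consistency term, a residual, and the alignment term
$$\max_i\ d_{\mathcal H\Delta\mathcal H}(\mathcal D_{S_i},\mathcal D_{O_i}).$$

In ordinary adaptation, a good representation may bring two domains arbitrarily close. Here the model itself defines the domains, so their features cannot have the same law. It is less clear whether a classifier can see the difference. Confidence is a log-sum-exp of many logits, while decision regions are polyhedra, and the feature extractor is free to choose how the logits are distributed.

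We treat this as an extremal problem. Fix the distribution of confidence on each part, and minimize the divergence over all features. Random perturbations of the logits give a lower bound. The harder task is to build features on which no hypothesis does better than these perturbations.

Our contributions are: 1) a lower bound on the alignment term for every number of classes, and the resulting trade-off with cross-entropy; 2) examples, with a growing number of classes, that match this bound for logit shifts and match a second bound for multi-prototype heads; 3) the exact limit for polyhedral decision regions, which changes in steps as the number of constraints passes powers of the number of classes; 4) the asymptotic minimax error of random max-affine estimators of log-sum-exp in the same ranges.

## 2 Related Work

**Divergence bounds.** The $\mathcal H\Delta\mathcal H$-divergence is due to Ben-David et al. [2]. DaC [1] and BETA [3] apply it to two parts of one target domain. Both give upper bounds on error, and neither bounds the divergence from below. Zhao et al. [4] show that alignment forces error when label marginals differ. Our obstruction occurs within one class, even for a perfectly accurate model. We know of no earlier lower bound or extremal example for a confidence split.

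**Perturbed maxima.** The Gumbel-max trick represents log-sum-exp by a random maximum [5]. Balog et al. [6] compare transformations of this maximum, and one of them, their tail trick, is the identity behind our first lower bound. We compare the trick with all random max-affine functions of a given size.

**Polyhedra and Boolean functions.** De, Nadimpalli and Servedio [7] study approximation by polyhedra under Gaussian measure, using an analogy with CNF formulas. We choose the measure so that polyhedra become CNF formulas after a random restriction in the style of Håstad [8]. Lemma A.1 is a biased form of the sensitivity bounds of Traxler [9] and Scheder and Tan [10]. Its proof is their use of the Paturi–Pudlák–Zane algorithm [11].

## 3 Preliminaries and Analysis

**Preliminary.** There are $C=n+1$ classes. Fix one and call it $0$. Let $z_j$ be logit $j$ minus logit $0$, so that $z\in\mathbb R^n$ and $z_0=0$. If $p_0$ is the softmax probability of class $0$, the *odds* against it are
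$$\xi(z)=\sum_{j=1}^n e^{z_j}=\frac{1-p_0}{p_0}.$$
Put $\theta=(1-\tau)/\tau$. Let $P$ and $Q$ be the laws of $z$ on the source-like and target-specific parts of the class. Their *profiles* $\mu$ and $\nu$ are the corresponding laws of $\xi$. We use the normalization
$$d_{\mathcal H\Delta\mathcal H}(P,Q)=\sup_{g,g'\in\mathcal H}\big|P[g\ne g']-Q[g\ne g']\big|\in[0,1],$$
which is half that of [2]. We consider the following hypotheses.

- $\mathcal H_{\rm sh}$ consists of the *shifts* $z\mapsto\arg\max_{0\le c\le n}(z_c+b_c)$, with ties going to the smallest label.
- $\mathcal H_m$ consists of the heads given by a list of labeled affine functions of $z$, called *pieces*, with at most $m$ pieces per label. The largest piece wins, and ties follow the list order. So $\mathcal H_1$ is the class of linear heads.

DaC freezes its classifier, but its feature extractor ends in batch normalization. The trainable bias of that layer realizes every shift when the frozen weight matrix has rank $C$.

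We also write $d_K(P,Q)=\sup_\Pi|P(\Pi)-Q(\Pi)|$, where $\Pi$ ranges over intersections of at most $K$ open or closed halfspaces. Finally, put $\langle F\rangle=\mathbb E_\mu F(\xi)-\mathbb E_\nu F(\xi)$ and, for real $k\ge1$,
$$\Lambda_k=\sup_{\lambda\ge0}\big|\langle e^{-\lambda\xi^k}\rangle\big|,\qquad \Gamma=\sup_{\lambda\ge0}\big|\langle(1+\lambda\xi)e^{-\lambda\xi}\rangle\big|.$$

**Assumptions.** Claim 3.1 needs no assumption on the profiles. For the matching examples we call $(\mu,\nu)$ *admissible* if both are compactly supported in $(0,\infty)$ and $\mu((0,\theta])=\nu((\theta,\infty))=1$. This holds for a finite dataset whenever the source-like samples of the class are predicted correctly. A *realization* is a pair $(P,Q)$ on $\mathbb R^n$ with profiles $(\mu,\nu)$.

**Theoretical analysis.** We begin with the lower bounds. All proofs are in Appendix A.

**Claim 3.1.** *For every $n$ and all laws $P,Q$ on $\mathbb R^n$:*

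*(a) if $\mathcal H\supseteq\mathcal H_{\rm sh}$, then $d_{\mathcal H\Delta\mathcal H}(P,Q)\ge\Lambda_1$;*

*(b) if $\mathcal H\supseteq\mathcal H_2$, then $d_{\mathcal H\Delta\mathcal H}(P,Q)\ge\Gamma$;*

*(c) if $k\ge1$ is an integer and $K\ge\binom{n+k-1}{k}$, then $d_K(P,Q)\ge\Lambda_k$.*

**Theorem 3.2.** *Let $(\mu,\nu)$ be admissible. Let $D_n(\mathcal H)$ be the infimum of $d_{\mathcal H\Delta\mathcal H}(P,Q)$ over its realizations in $\mathbb R^n$. Then*
$$\lim_{n\to\infty}D_n(\mathcal H_{\rm sh})=\Lambda_1,\qquad \lim_{n\to\infty}D_n(\mathcal H_m)=\Gamma\quad\text{for each fixed }m\ge2.$$
*For linear heads, $D_n(\mathcal H_1)\ge\Lambda_1$ and $\limsup_nD_n(\mathcal H_1)\le\Gamma\le\frac4e\Lambda_1$.*

**Remark 1.** Our examples have $z_j<0$ for all $j\ge1$. The model is thus correct everywhere, and $P,Q$ are the two sides of its own confidence split. Taking the logits as features and permuting the labels gives a full $C$-class problem.

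**Corollary 3.3.** *Let $\tau\ge1/2$ and $\mathcal H\supseteq\mathcal H_{\rm sh}$. Let $\ell$ be the mean of $-\log p_0$ on the source-like part, and suppose that $\rho=\theta/(e^\ell-1)>1$. Then*
$$d_{\mathcal H\Delta\mathcal H}(P,Q)\ \ge\ \Psi(\rho):=\Big(1-\frac1\rho\Big)\rho^{-1/(\rho-1)}.$$
*For $\mathcal H_{\rm sh}$, no larger function of $(\ell,\tau)$ is a lower bound for all $C$.*

**Remark 2.** As self-training drives $\ell$ to zero, the alignment term tends to its maximum value of one, provided the target-specific part is nonempty. The proof in [1] discards a factor multiplying this term, namely the target-specific share $w$ of the class. Restoring it leaves a term of at least $w\Psi(\rho)$, while $w$ itself is a trivial bound on the error contributed by that part.

One may ask whether another discrepancy would do better. The next theorem addresses errors directly.

**Theorem 3.4.** *Fix an integer $k\ge1$, and let $\binom{n+k-1}{k}\le K(n)=o(n^{k+1})$. For admissible $(\mu,\nu)$, the infimum of $d_{K(n)}(P,Q)$ over realizations in $\mathbb R^n$ tends to $\Lambda_k$.*

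**Remark 3.** The regions on which linear heads predict $0$ are exactly the polyhedra with at most $n$ constraints. So $d_n(P,Q)$ is the least $D$ for which $|\epsilon_P(g)-\epsilon_Q(g)|\le D$ holds for every linear head, where $\epsilon$ denotes error on the class. Any discrepancy that yields this inequality is at least $\Lambda_1$, and this is asymptotically sharp.

The same example settles an estimation problem that does not involve domains.

**Theorem 3.5.** *For $k$ and $K(n)$ as in Theorem 3.4,*
$$\lim_{n\to\infty}\ \inf_\Phi\ \sup_{z\in\mathbb R^n}\ \mathbb E\Big(\Phi(z)-\log\sum_{j=1}^ne^{z_j}\Big)^2=\frac{\pi^2}{6k^2}.$$
*Here $\Phi$ ranges over random maxima of at most $K(n)$ affine functions, drawn from a law that does not depend on $z$.*

## 4 Features that Hide the Split

Fix a compact interval $I\subset(0,\infty)$. Each construction gives a random point $z(\xi)$ whose odds are exactly $\xi$, for every $\xi\in I$. Drawing $\xi$ independently from $\mu$ or $\nu$ then gives a realization.

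### 4.1 Fréchet Logits

For shifts, fix $\alpha>1$. Let $E_1,\dots,E_n$ be independent standard exponentials, put $X_j=E_j^{-1/\alpha}$, and set
$$z_j(\xi)=\log\frac{\xi X_j}{X_1+\dots+X_n}.\tag{1}$$
The $X_j$ have finite mean, so the denominator concentrates. Their maxima remain random and are explicitly computable. We will let $n\to\infty$ and then $\alpha\downarrow1$.

### 4.2 Lacunary Logits

A general head can combine logits, so we place them on widely separated scales. Take an integer $M\ge2$ with $I\subset[1/M,M]$, and put $N=M^2$ and $L=n^{k+4}$. For $n\ge N$, draw the following independently:

- scales $V_1,\dots,V_n$, each uniform on $[L,2L]$;
- a uniformly random $N$-element *pool* $R\subset[n]$;
- exponential clocks $T_j$, $j\in R$, each with mean $M$.

For $A\subseteq R$, define the vertex $v(A)\in\mathbb R^n$ by
$$v(A)_j=-\log M-e^{V_j}\,\mathbf 1[j\notin A].$$
Its odds lie between $|A|/M$ and $(|A|+1)/M$. Put $A_s=\{j\in R:T_j\le s\}$, and join the successive vertices $v(A_s)$ by segments. Along this path the odds increase strictly, from at most $1/M$ to at least $M$. Let $z(\xi)$ be the point of the path with odds $\xi$.

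Two families of functions on $(0,\infty)$ describe what can be detected along this path.

- $\mathcal F_k$ contains $0$ and all nonincreasing $F$ with values in $(0,1]$ for which $-s^{-k}\log F(s)$ is nonincreasing.
- $\mathcal G$ contains all functions $\iota e^{-\beta s}+\int se^{-\lambda s}\,\kappa(d\lambda)$. Here $\iota\in\{0,1\}$, $\beta\ge0$, and $\kappa$ is a measure on $[0,\beta]$ with $\kappa([0,t])\le t$ for all $t\ge0$.

**Proposition 4.1.** *Fix $I$, integers $k,m\ge1$, a sequence $K(n)=o(n^{k+1})$ and $\varepsilon>0$. There is an $M$ such that the following hold for all large $n$.*

*(i) For every polyhedron $\Pi$ with at most $K(n)$ constraints, $\xi\mapsto\mathbb P[z(\xi)\in\Pi]$ is within $\varepsilon$ on $I$ of a convex combination of members of $\mathcal F_k$.*

*(ii) For all $g,g'\in\mathcal H_m$, $\xi\mapsto\mathbb P[g(z(\xi))=g'(z(\xi))]$ is within $\varepsilon$ on $I$ of a convex combination of members of $\mathcal G$.*

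## 5 Numerical Illustration

**Size of the bound.** DaC uses $\tau=0.95$. The table evaluates Corollary 3.3 at this threshold, rounding down. The values hold for every number of classes.

| Cross-entropy $\ell$ | 0.04 | 0.02 | 0.01 | 0.005 | 0.001 |
|---|---|---|---|---|---|
| Divergence at least | 0.09 | 0.33 | 0.54 | 0.70 | 0.90 |

**Role of mean matching.** DaC derives its alignment loss from the maximum mean discrepancy with a linear kernel. This quantity can vanish while the divergence is maximal. Take $C=3$, let $P$ be the point mass at $(-4,-4)$, and let $Q$ be uniform on $(-1,-7)$ and $(-7,-1)$. This is a confidence split at $0.95$ with equal means. Adding $2$ to both rival logits changes every prediction under $Q$ and none under $P$.

## 6 Conclusion

For hypothesis classes that allow logit shifts, confidence alone puts a floor under the alignment term of DaC. With many classes, suitable features attain it. This limits what the bound can certify, and does not contradict the measured accuracy of the algorithm. Our examples need many classes and a very wide range of logits. The exact optimum for a fixed number of classes or bounded logits remains open, as does the factor between $1$ and $4/e$ for the $\mathcal H\Delta\mathcal H$-divergence of linear heads.

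## References

[1] Z. Zhang, W. Chen, H. Cheng, Z. Li, S. Li, L. Lin, G. Li. Divide and Contrast: Source-free domain adaptation via adaptive contrastive learning. NeurIPS, 2022.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] J. Yang, X. Peng, K. Wang, Z. Zhu, J. Feng, L. Xie, Y. You. Divide to Adapt: Mitigating confirmation bias for domain adaptation of black-box predictors. arXiv:2205.14467.

[4] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.

[5] T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML, 2012.

[6] M. Balog, N. Tripuraneni, Z. Ghahramani, A. Weller. Lost relatives of the Gumbel trick. ICML, 2017.

[7] A. De, S. Nadimpalli, R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

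[8] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.

[9] P. Traxler. Variable influences in conjunctive normal forms. SAT, 2009.

[10] D. Scheder, L.-Y. Tan. On the average sensitivity and density of $k$-CNF formulas. RANDOM, 2013.

[11] R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. FOCS, 1997.

## A Theoretical Details

### A.1 Lower Bounds

**Proof of Claim 3.1.** In each part we average over random hypotheses or polyhedra. Fix $\lambda>0$.

(a) Let the $E_j$ be independent standard exponentials. The shift with $b_0=0$ and $b_j=\log(\lambda/E_j)$ predicts $0$ at $z$ with probability $\prod_je^{-\lambda e^{z_j}}=e^{-\lambda\xi}$. Compare it with the shift $(t,0,\dots,0)$, which tends pointwise to the constant classifier $0$ as $t\to\infty$. Dominated convergence gives $d_{\mathcal H\Delta\mathcal H}\ge|\langle e^{-\lambda\xi}\rangle|$.

(b) For each $j\ge1$, take an independent Poisson process of rate $\lambda$, with first two arrivals $Y_j<Y_j'$. Count its arrivals before time $e^{z_j}$. The total count is Poisson with mean $\lambda\xi$.

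Give both $g$ and $g'$ the zero piece with label $0$. For each $j\ge1$, add:

- to $g$, the piece $t^j(z_j-\log Y_j)$ with label $j$;
- to $g'$, the piece $t^{-j}(z_j-\log Y_j)$ with label $j$, and the piece $z_j-\log Y'_j$ with label $j-1$.

Fix $z$. Almost surely, for all large $t$, the head $g$ returns the largest index with an arrival, or $0$ if there is none. If some index has two arrivals, then $g'$ returns $j-1$ for such an index $j$, and the heads disagree. Otherwise $g'$ returns the smallest index with an arrival, or $0$. So the heads agree exactly when the total count is at most one. This has probability $(1+\lambda\xi)e^{-\lambda\xi}$, and dominated convergence applies again.

(c) Expand $\xi^k=\sum_ac_ae^{a\cdot z}$ over the $\binom{n+k-1}{k}$ vectors $a\in\mathbb N_0^n$ with sum $k$. With independent standard exponentials $E_a$, the polyhedron $\{z:\lambda c_ae^{a\cdot z}\le E_a\text{ for all }a\}$ contains $z$ with probability $e^{-\lambda\xi^k}$. ∎

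### A.2 Two Families of Tests

**Lemma A.1.** *Let $\mathcal I$ be a nonempty, downward closed family of subsets of a finite set, whose minimal non-members have size at most $k$. Let $A_s$ contain each element independently with probability $1-e^{-s}$, and put $F(s)=\mathbb P[A_s\in\mathcal I]$. Then*
$$0\le-sF'(s)\le kF(s)\log\frac1{F(s)}\le\frac ke.$$
*In particular, $F\in\mathcal F_k$.*

**Proof.** For $A\in\mathcal I$, call $j\notin A$ *blocked* if $A\cup\{j\}\notin\mathcal I$, and let $b(A)$ count the blocked elements. Couple the sets $A_s$ by exponential clocks of rate one. The rate of exit from $\mathcal I$ is
$$-F'(s)=\sum_{A\in\mathcal I}\mathbb P[A_s=A]\,b(A).$$

Now build a set by visiting the elements in uniformly random order. Skip an element if adding it would leave $\mathcal I$. Otherwise add it with probability $1-e^{-s}$. Given the order, the output equals $A\in\mathcal I$ with probability $\mathbb P[A_s=A]e^{su}$, where $u$ is the number of skips on the run that produces $A$.

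A blocked $j$ belongs to a minimal non-member contained in $A\cup\{j\}$. It is skipped if it comes last in that set, which has probability at least $1/k$. Hence $\mathbb Eu\ge b(A)/k$. Two applications of Jensen's inequality give
$$1\ge\sum_{A\in\mathcal I}\mathbb P[A_s=A]\,e^{sb(A)/k}\ge F(s)\exp\Big(\frac{-sF'(s)}{kF(s)}\Big).$$
Taking logarithms proves the bound. It says that $-s^{-k}\log F(s)$ has nonpositive derivative. ∎

Matching the values at a point $c>0$ gives a crossing property. For each $F\in\mathcal F_k$ there is $\lambda\in[0,\infty]$ such that
$$F(s)\le e^{-\lambda s^k}\ \text{ for }s\le c,\qquad F(s)\ge e^{-\lambda s^k}\ \text{ for }s\ge c.\tag{2}$$

**Lemma A.2.** *Let $(\mu,\nu)$ be admissible. Then $0\le\langle F\rangle\le\Lambda_k$ for $F\in\mathcal F_k$, and $|\langle F\rangle|\le\Gamma$ for $F\in\mathcal G$. Moreover, $\Gamma\le\frac4e\Lambda_1$.*

**Proof.** Every nonincreasing $F$ has $\langle F\rangle\ge0$. Together with (2) at $c=\theta$, this proves the first statement.

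Since $xe^{-x}\le\frac2ee^{-x/2}$, the function $\frac4ee^{-x/2}-(1+x)e^{-x}$ is nonincreasing. Substituting $x=\lambda\xi$ proves the last statement.

For $\mathcal G$, put $\Delta_r(\lambda)=\langle\xi^re^{-\lambda\xi}\rangle$, so that $\Delta_r'=-\Delta_{r+1}$, $\Delta_0\ge0$ and $\Delta_0(0)=0$. By admissibility, $e^{\lambda\theta}\Delta_r(\lambda)$ is strictly increasing. For $r=1,2$ it is negative at $0$ and eventually positive, so it has a unique zero $\lambda_r$. Thus $\Delta_1$ increases on $[0,\lambda_2]$ and then decreases to $0$, which gives $\lambda_1<\lambda_2$. Also,
$$\Lambda_1=\Delta_0(\lambda_1)\le\Gamma=\sup_\lambda\big(\Delta_0(\lambda)+\lambda\Delta_1(\lambda)\big).$$

For $F\in\mathcal G$ we have $\langle F\rangle=\iota\Delta_0(\beta)+\int\Delta_1\,d\kappa$. The condition on $\kappa$ implies $\int\varphi\,d\kappa\le\int_0^\beta\varphi(t)\,dt$ for every nonincreasing $\varphi\ge0$ on $[0,\beta]$. Taking $\varphi=\max(-\Delta_1,0)$ gives $\langle F\rangle\ge-\Delta_0(\lambda_1)\ge-\Gamma$.

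If $\beta\le\lambda_1$, then $\langle F\rangle\le\Delta_0(\beta)\le\Gamma$. Otherwise put $c=\min(\beta,\lambda_2)$ and $\varphi(t)=\Delta_1(\max(t,c))$. On $[0,\beta]$ this function is nonnegative, nonincreasing and at least $\Delta_1$. Therefore
$$\langle F\rangle\le\Delta_0(\beta)+c\Delta_1(c)+\Delta_0(c)-\Delta_0(\beta)\le\Gamma.\qquad∎$$

### A.3 Proof of Proposition 4.1

We first fix $M$ and let $n\to\infty$. All estimates are uniform over the polyhedra and heads. We repeatedly use that $r$ specified coordinates all lie in $R$ with probability at most $(N/n)^r$.

**Step 1: signs of affine functions.** Write an affine function as $f(z)=w_0+\sum_jw_j(z_j+\log M)$. Then
$$f(v(A))=t_0+\sum_{j\in[n]\setminus A}t_j,\qquad t_0=w_0,\quad t_j=-w_je^{V_j}.$$
Call $f$ *lacunary* if any two nonzero terms differ in absolute value by a factor greater than $3$. For a fixed $f$, this fails with probability $O(n^2/L)$. We will need at most $O(n^{k+1})$ functions, chosen independently of $V$. They are all lacunary with probability $1-O(1/n)$, and we work on this event.

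The *list* of $f$ consists of the indices of its nonzero terms in decreasing order of magnitude, with $0$ appended if $t_0=0$. It depends on $V$ but not on $R$. The *deciding index* at $A$ is the first index of the list that is not in $A$. A nonzero term exceeds the sum of the magnitudes of all later terms. So the term at the deciding index gives the sign of $f(v(A))$, including sign zero.

Raising a coordinate towards $-\log M$ only shrinks its term. Consequently:

> $(*)$ If the deciding index at $A$ is outside $R$, then $f$ has constant sign on the box $\{z:v(A)\le z\le v(R)\}$.

**Step 2: locating $z(\xi)$.** Put $\eta=M^{-1/3}$, and take $M$ large enough that $\eta<\frac12\min I$. Let $\Omega_\xi$ be the event
$$|A_{\xi-\eta}|+1\le M\xi\le|A_{\xi+\eta}|.$$
For bounded $s$, the binomial variable $|A_s|$ has mean $Ms+O(1)$ and variance $O(M)$. By Chebyshev's inequality, $\Omega_\xi$ fails with probability $O(\eta)$, conditionally on $(V,R)$ and uniformly on $I$. On $\Omega_\xi$, the point $z(\xi)$ lies on the path between $v(A_{\xi-\eta})$ and $v(A_{\xi+\eta})$. Constants in $O(\eta)$ depend only on $I$ and $k$.

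**Step 3: polyhedra.** Order the constraints of $\Pi$, and consider two events.

- (E1) No constraint has a list that begins with $k+1$ elements of $R$.
- (E2) For every $A\subseteq R$ with $v(A)\notin\Pi$, the first violated constraint has its deciding index outside $R$.

Event (E1) fails with probability at most $K(n)(N/n)^{k+1}=o(1)$.

For (E2), enumerate $R$ in random order, and fix one of the $2^N$ sets of positions. Reveal $V$ and the subset $A$ in these positions. If $v(A)\notin\Pi$, the relevant deciding index is now determined, and it is not in $A$. It lies in $R\setminus A$ with probability at most $(N-|A|)/(n-|A|)\le N/n$. So (E2) fails with probability at most $2^NN/n=o(1)$.

Assume both events, and put $\mathcal I=\{A\subseteq R:v(A)\in\Pi\}$. By (E2) and $(*)$, if $A\notin\mathcal I$ then the whole box from $v(A)$ to $v(R)$ misses $\Pi$. In particular, $\mathcal I$ is downward closed. By (E1), each constraint depends on the membership in $A$ of at most $k$ elements of $R$. So minimal non-members of $\mathcal I$ have size at most $k$.

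Put $F(s)=\mathbb P[A_s\in\mathcal I\mid V,R]$. Either $F=0$, or Lemma A.1 applies after rescaling time. In both cases $F\in\mathcal F_k$ and $|sF'(s)|\le k/e$.

On $\Omega_\xi$, if $A_{\xi+\eta}\in\mathcal I$, then all earlier vertices lie in $\Pi$, and convexity gives $z(\xi)\in\Pi$. If $A_{\xi-\eta}\notin\mathcal I$, the box property gives $z(\xi)\notin\Pi$. Hence
$$\big|\mathbb P[z(\xi)\in\Pi\mid V,R]-F(\xi)\big|\le F(\xi-\eta)-F(\xi+\eta)+O(\eta)=O(\eta).$$
Average over $(V,R)$, using $F=0$ on the exceptional event. Choosing $M$ and then $n$ large proves (i).

**Step 4: one head.** Let $g\in\mathcal H_m$. Delete any piece that equals an earlier one as a function. There are $O(n)$ pieces $f_l$, and we apply Step 1 to their pairwise differences.

Let the *base* piece $l_0$ be the winner at $v(\varnothing)$. For $l\ne l_0$, let its *trigger* $j(l)$ be the first index in the list of $f_l-f_{l_0}$. These objects depend only on $V$. Call $l$ *awake at $A$* if $l=l_0$ or $j(l)\in A$. A piece that is not awake loses to $l_0$ at $v(A)$, because its deciding index is the same as at $\varnothing$.

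- (E3) For any two pieces $l,l'$ awake at $R$, the first index in the list of $f_l-f_{l'}$ other than their triggers is outside $R$.

Given $V$, we bound the probability that (E3) fails in four cases.

1. A pair with two distinct triggers needs three specified coordinates in $R$. These pairs contribute $O(n^2)(N/n)^3$.
2. A pair containing $l_0$ needs two. These contribute $O(n)(N/n)^2$.
3. A pair with a common trigger, shared by at most $\sqrt n$ pieces, also needs two. These contribute $O(n^{3/2})(N/n)^2$.
4. Only $O(\sqrt n)$ triggers are shared by more pieces. One of them lies in $R$ with probability $O(\sqrt n)N/n$.

The total is $o(1)$. On (E3), two pieces awake at $A$ compare at $v(A)$ exactly as they do at $v(R)$, since the deciding index is the same. So the winner at $v(A)$ is the awake piece with the best rank at $v(R)$.

For $j\in R$, let $l_j$ be the winner at $v(\{j\})$. Put $B=\{j\in R:l_j\ne l_0\}$, and order $B$ by the rank of $l_j$, best first. The winner at $v(A)$ is then $l_j$ for the first $j\in A\cap B$, and it is $l_0$ if $A\cap B$ is empty.

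**Step 5: two heads.** Apply Step 4 to $g$ and $g'$, obtaining ordered sets $B$ and $B'$.

- (E4) If a piece of $g$ and a piece of $g'$ are awake at $R$ and have the same label, then they have the same trigger or are both base pieces.

There are $O(n)$ pairs with the same label, and at most $2m$ of them involve a base piece. So (E4) fails with probability at most $O(n)(N/n)^2+2mN/n=o(1)$.

Assume (E3) for both heads, and (E4). Let $\iota$ indicate that the base labels agree. Let $J$ be the set of $j\in B\cap B'$ at which the labels of $l_j$ and $l'_j$ agree. The heads agree at $v(A)$ in exactly two cases:

- $\iota=1$ and $A$ misses $B\cup B'$;
- $A\cap B$ and $A\cap B'$ have the same first element, and it lies in $J$.

For $j\in J$, let $r_j$ count the elements that equal or precede $j$ in at least one of the two orders. Put $\beta=|B\cup B'|/M$. Given $(V,R)$, the probability of agreement at $v(A_s)$ is
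$$\iota e^{-\beta s}+(e^{s/M}-1)\sum_{j\in J}e^{-sr_j/M}.$$
The second term is at most one. So replacing $e^{s/M}-1$ by $s/M$ changes it by $O(1/M)$ on $I$. The result belongs to $\mathcal G$, with $\kappa=M^{-1}\sum_{j\in J}\delta_{r_j/M}$. Indeed, $r_j$ is at most $|B\cup B'|$ and at least the rank of $j$ in $B$, so at most $r$ of the $r_j$ are $\le r$.

It remains to pass from $v(A_\xi)$ to $z(\xi)$. The winner of $g$ changes between times $\xi-\eta$ and $\xi+\eta$ only if the first element of $A_{\xi+\eta}\cap B$ has its clock in that interval. Given $A_{\xi+\eta}$, that clock has a decreasing density on $[0,\xi+\eta]$. So this has probability at most $2\eta/(\xi+\eta)$.

The region where a piece wins is convex. If the winner is constant on these vertices, it is therefore constant on the path between them. The same holds for $g'$. With Step 2, the agreement probabilities at $v(A_\xi)$ and $z(\xi)$ differ by $O(\eta)$. Averaging over $(V,R)$, with the zero function on the exceptional event, proves (ii). ∎

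### A.4 Proofs of the Main Results

For admissible profiles, let $I$ contain both supports.

**Proof of Theorem 3.2.** Claim 3.1 gives the lower bounds. For every fixed $m\ge1$, Proposition 4.1(ii) and Lemma A.2 give $\limsup_nD_n(\mathcal H_m)\le\Gamma$. It remains to treat shifts.

Use (1), and put $\bar x=\mathbb EX_1$ and $\tilde z_j(s)=\log(sX_j/(n\bar x))$. Then $z(\xi)=\tilde z(\xi U)$, where $U=n\bar x/\sum_jX_j\to1$ in probability.

Take shifts $b,b'$, normalized so that $b_0=b'_0=0$. Put $c_j=(e^{b_j}/(n\bar x))^\alpha$, and define $c'_j$ likewise. Then $\exp(\alpha(\tilde z_j(s)+b_j))=s^\alpha c_j/E_j$. So both shifts predict $0$ at $\tilde z(s)$ with probability $e^{-\lambda_0s^\alpha}$, where $\lambda_0=\sum_j\max(c_j,c'_j)$.

Up to null sets, both predict $j\ge1$ exactly when
$$E_j<s^\alpha\min(c_j,c_j')\quad\text{and}\quad E_l>E_j\max(c_l/c_j,\,c'_l/c'_j)\ \text{ for all }l\ne j.$$
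Integrating over $E_j$ gives the probability $(1-e^{-\lambda_js^\alpha})/\omega_j$, where
$$\omega_j=\sum_{l=1}^n\max(c_l/c_j,\,c'_l/c'_j),\qquad \lambda_j=\omega_j\min(c_j,c'_j).$$
Since $\omega_j\ge\sum_lc_l/c_j$, we have $\sum_j1/\omega_j\le1$. The agreement probability is thus
$$a(s)=e^{-\lambda_0s^\alpha}+\sum_{j=1}^n\frac{1-e^{-\lambda_js^\alpha}}{\omega_j}.$$
Each $\langle e^{-\lambda\xi^\alpha}\rangle$ lies in $[0,\Lambda_\alpha]$, so $|\langle a\rangle|\le\Lambda_\alpha$.

The event that both shifts predict $0$ decreases with $s$. The event that both predict the same rival increases with $s$. Each has a probability that is $(\alpha/e)$-Lipschitz in $\log s$. For any $\delta>0$, the agreement probability at $z(\xi)$ therefore differs from $a(\xi)$ by at most $2\alpha\delta/e+2\,\mathbb P[|\log U|>\delta]$, uniformly in $b,b'$. This proves $\limsup_nD_n(\mathcal H_{\rm sh})\le\Lambda_\alpha$.

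Finally, $|e^{-\lambda\xi^\alpha}-e^{-\lambda\xi}|\le(\alpha-1)|\log\xi|/e$, so $\Lambda_\alpha\to\Lambda_1$ as $\alpha\downarrow1$.

To justify Remark 1, note that the lacunary logits are always negative. In (1), $\max_jX_j/\sum_jX_j\to0$ in probability, because the mean is finite. On the vanishing event that some $z_j\ge0$, replace every coordinate by $\log(\xi/n)$. This keeps the profiles and changes the divergence by $o(1)$. ∎

**Proof of Corollary 3.3.** On the target-specific part, $p_0<\tau$, so $\xi>\theta$. Put $\xi_0=e^\ell-1=\theta/\rho$ and $\lambda=\log\rho/(\theta-\xi_0)$. Since $\log\rho\ge1-1/\rho$, we have $\lambda\ge1/\theta\ge1$. Hence $y\mapsto\exp(-\lambda(e^y-1))$ is convex on $[0,\infty)$. Jensen's inequality with $y=-\log p_0$ gives
$$\Lambda_1\ge e^{-\lambda\xi_0}-e^{-\lambda\theta}=\Psi(\rho),$$
and Claim 3.1(a) applies.

For sharpness, take $\mu=\delta_{\xi_0}$ and $\nu=\delta_{\theta'}$ with $\theta'>\theta$. Maximizing over $\lambda$ gives $\Lambda_1=\Psi(\theta'/\xi_0)$. Apply Theorem 3.2 and let $\theta'\downarrow\theta$. ∎

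**Proof of Theorem 3.4.** Claim 3.1(c) gives the lower bound. By Proposition 4.1(i) and Lemma A.2, for each $\varepsilon>0$ and all large $n$, the lacunary realization has $d_{K(n)}(P,Q)\le\Lambda_k+2\varepsilon$. ∎

**Proof of Theorem 3.5.** Let $G$ be a standard Gumbel variable, which has variance $\pi^2/6$. In the notation of the proof of Claim 3.1(c), set
$$\Phi(z)=\frac1k\Big(\max_a\{a\cdot z+\log c_a-\log E_a\}-\mathbb EG\Big).$$
This has the law of $\log\xi(z)+(G-\mathbb EG)/k$, which proves the upper bound.

For the lower bound, fix $W,D,\varepsilon>0$. Let $y$ be uniform on $[-W-D,W+D]$. Apply Proposition 4.1 with $I=[e^{-W-D},e^{W+D}]$, and put $Z=z(e^y)$. The log-sum-exp of $Z$ is exactly $y$. By averaging, it suffices to bound $\mathbb E(\Phi(Z)-y)^2$ for every deterministic $\Phi$ with at most $K(n)$ pieces.

For real $x$ and $y$, the square $(x-y)^2$ is the integral of $2|y-c|$ over all $c$ between them. Keeping only $|c|\le W$ and $|y-c|\le D$ gives
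$$\mathbb E(\Phi(Z)-y)^2\ge\frac1{2(W+D)}\int_{-W}^WJ_c\,dc,$$
where
$$J_c=\int_0^D2u\,\Big(\mathbb P[\Phi(z(e^{c+u}))\le c]+\mathbb P[\Phi(z(e^{c-u}))>c]\Big)\,du.$$

The set $\{\Phi\le c\}$ is a polyhedron with at most $K(n)$ constraints. Proposition 4.1(i), and (2) at the point $e^c$, give
$$J_c\ge\inf_{\lambda\in[0,\infty]}\int_0^D2u\,\Big(e^{-\lambda e^{ku}}+1-e^{-\lambda e^{-ku}}\Big)\,du-2\varepsilon D^2.$$
The expression in parentheses equals $\mathbb P[|G+\log\lambda|>ku]$. So the infimum is
$$\sigma_D=\min_{x\in[-\infty,\infty]}\mathbb E\min\{(G/k+x)^2,D^2\}.$$

Letting $n\to\infty$, then $\varepsilon\downarrow0$, and then $W\to\infty$ shows that the lower limit of the minimax risk is at least $\sigma_D$. As $D\to\infty$, choose a subsequence along which the minimizers converge in $[-\infty,\infty]$. By Fatou's lemma, the lower limit of $\sigma_D$ along it is at least
$$\inf_x\mathbb E(G/k+x)^2=\frac{\pi^2}{6k^2}.\qquad∎$$
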